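# Sharp prophet inequalities of every order in optimal stopping

Claude

*Autonomous unpublished manuscript*

Chen and Goldberg showed that the value of any finite-horizon optimal stopping problem is the sum of a series whose $k$th term involves $k$ nested expectations. The first term is the value achieved by a prophet, and its worst-case error is given by a classical inequality of Hill and Kertz. For $k\ge2$ terms, the worst-case error has been known only up to a constant factor for bounded payouts. For unbounded payouts even its order was open.

We determine this error exactly. For payouts in $[0,1]$ we compute the worst-case error $W(n,k)$ of $k$ terms over $n+1$ dates, for all $n$ and $k$. The answer shows that depth and horizon are interchangeable: $kW(n,k)=nW(k,n)$. The best bound of the form $C/k$ has $C=z_0J_1(z_0)/2=0.6242\ldots$, where $z_0$ is the first zero of the Bessel function $J_0$. For unbounded payouts we bound the error by an integral of the quantiles of the terminal payout against the $k$th Laguerre polynomial, and show that this is best possible for every terminal law. Sharp moment inequalities follow. Under a second moment the true rate is $k^{-1/2}$, where $k^{-1/3}$ was known.

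*Key words:* optimal stopping, prophet inequalities, martingale duality, nested conditional expectations, sharp martingale inequalities, Laguerre polynomials

## 1. Introduction

### 1.1. Overview of problem and literature

Let $Z_1,\ldots,Z_T$ be non-negative, integrable, and adapted to a filtration $\{\mathcal F_t\}$. Let $\mathrm{OPT}\triangleq\inf_\tau E[Z_\tau]$, the infimum being over stopping times in $[1,T]$. Chen and Goldberg (2018) introduced the recursion
$$Z^1_t\triangleq Z_t,\qquad Z^{k+1}_t\triangleq Z^k_t-E\big[\min_{s\in[1,T]}Z^k_s\,\big|\,\mathcal F_t\big],\qquad H_k\triangleq E\big[\min_{t\in[1,T]}Z^k_t\big].$$
Every $Z^k$ is non-negative, and their Theorem 1 states that
$$\mathrm{OPT}=\sum_{k=1}^\infty H_k.\tag{1}$$
This expansion belongs to the duality theory of Davis and Karatzas (1994), Rogers (2002) and Haugh and Kogan (2004), and is related to an earlier iteration of Chen and Glasserman (2007). It yields an approximation scheme for arbitrary path-dependent problems. The nesting depth of that scheme is set by the truncation error
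$$\Delta_k\triangleq\mathrm{OPT}-E_k,\qquad E_k\triangleq H_1+\cdots+H_k,\qquad E_0\triangleq0.$$

Since $E_1=E[\min_tZ_t]$, a bound on $\Delta_1$ is a prophet inequality, and here sharp results are classical. For payouts in $[0,1]$, Hill and Kertz (1983) proved that $\Delta_1\le(1-1/T)^T<1/e$. Sharp bounds for the extremes of a martingale with a given terminal law go back to Hardy and Littlewood (1930), Blackwell and Dubins (1963), and Dubins and Gilat (1978). Chen and Goldberg remark that a bound on $\Delta_k$ can be read as a prophet inequality of higher order. **We ask what the sharp inequality of order $k$ is, and which problems are extremal for it.**

One cannot answer this by iterating the inequality of order one, because a round of the recursion does not map extremal problems to extremal problems. Nor is there an obvious comparison argument, because the recursion does not preserve order. It maps the largest payout process, $Z\equiv1$, to zero.

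### 1.2. Summary of state-of-the-art

To our knowledge the best bounds for $k\ge2$ are those of Chen and Goldberg (2018).

1. For payouts in $[0,1]$, $\Delta_k\le1/(k+1)$.
2. For payouts in $[0,1]$, $\Delta_k$ is at most the $k$th iterate of $u\mapsto(1-u)\log\frac1{1-u}$ at OPT. In the worst case this is asymptotic to $2/k$.
3. Two-period examples, which depend on $k$, give $\Delta_k\sim1/(ek)$.
4. In general $\Delta_k\le2(\mathrm{OPT}\cdot E[Z_T^2]/k)^{1/3}$. They leave open whether this slower rate is real.

Recently AmaniHamedani et al. (2026) analyzed a multiplicative relative of the expansion, again by iterating a one-round inequality. We know of no sharp result beyond one round.

## 2. Main Results

### 2.1. Additional notations

Throughout $k\ge1$ and $T=n+1$ with $n\ge1$. For integers $i,j\ge0$ let
$$P_{i,j}(x)\triangleq\sum_{l\ge0}\binom il\binom jl(-x)^l.$$
Up to a change of variable this is a Jacobi polynomial. Let $x_{n,k}$ be the smallest positive zero of $P_{n,k}$, which exists by Lemma 1 below, and set
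$$d_{n,j}(x)\triangleq n\int_0^x\frac{P_{n,j}(s)}{(1+s)^{n+j+1}}\,ds.$$
In particular $d_{n,0}(x)=1-(1+x)^{-n}$.

Let $L_k(w)=\sum_l\binom kl(-w)^l/l!$ be the $k$th Laguerre polynomial and $\lambda_k$ its smallest zero. Let $z_0=2.4048\ldots$ be the first positive zero of $J_0$, and
$$\kappa\triangleq\tfrac12z_0J_1(z_0)=0.6242\ldots$$

Given $x>0$, write $q=1/(1+x)$ and $p=1-q$. Let $\sigma$ satisfy $P(\sigma=s)=pq^{s-1}$ for $s\ge1$, and let $\mathcal F_t$ be generated by $\min(\sigma,t)$. The *geometric problem with parameter $x$* is $Z_t=P(\sigma\le n\,|\,\mathcal F_t)$, $t\in[1,n+1]$. This martingale decreases until it either jumps to 1 or reaches 0. It is the process that is extremal in Hill and Kertz (1983).

### 2.2. The exact worst case for bounded payouts

Let $W(n,k)$ be the supremum of $\Delta_k$ over all problems with $n+1$ dates and payouts in $[0,1]$.

**THEOREM 1.** *For all $n,k\ge1$,*
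$$W(n,k)=d_{n,k}(x_{n,k}).$$
*The supremum is attained by the geometric problem with parameter $x_{n,k}$.*

**COROLLARY 1.**

1. *$kW(n,k)=nW(k,n)$ for all $n,k\ge1$.*
2. *$\sup_nW(n,k)=e^{-\lambda_k}L_{k-1}(\lambda_k)$.*
3. *$kW(n,k)$ is non-decreasing in each argument, with supremum $\kappa$. Thus $\mathrm{OPT}-E_k\le\kappa/k$ for payouts in $[0,1]$, and $\kappa$ cannot be lowered.*

Part 1 exchanges the number of dates with the depth of nesting. For example, the Hill–Kertz constant $W(n,1)=(\frac n{n+1})^{n+1}$ is the mirror image of the two-period constant $W(1,k)=k^k/(k+1)^{k+1}$. Some values of $kW(n,k)$ are as follows.

| | $k=1$ | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|---|
| $n=1$ | .2500 | .2963 | .3164 | .3679 |
| $n=2$ | .2963 | .3591 | .3872 | .4612 |
| $n=3$ | .3164 | .3872 | .4191 | .5045 |
| $n\to\infty$ | .3679 | .4612 | .5045 | .6242 |

Although the recursion does not preserve order, a problem which has caught up with a geometric problem does not fall behind it again, in the following sense.

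**THEOREM 2.** *Suppose the payouts lie in $[0,1]$. Let $0\le j<k$ and $0<x\le x_{n,k}$. If either*
$$\Delta_j\le d_{n,j}(x)\qquad\text{or}\qquad E_k-E_j\le d_{n,j}(x)-d_{n,k}(x),$$
*then $\Delta_k\le d_{n,k}(x)$. For the geometric problem with parameter $x$, all three inequalities are equalities.*

With $j=k-1$, the second condition gives a sharp error bound from the last term computed, $H_k$. With $j=0$, the first gives $\Delta_k\le\gamma_{n,k}(\mathrm{OPT})$, where
$$\gamma_{n,k}(u)\triangleq d_{n,k}\Big(\min\big\{(1-u)^{-1/n}-1,\ x_{n,k}\big\}\Big),\qquad u\in[0,1].$$
This bound is attained for every value of OPT up to $d_{n,0}(x_{n,k})$. Replacing $Z$ by $1-Z$ gives the corresponding statements for maximization.

### 2.3. Unbounded payouts

Let $Q(u)\triangleq\inf\{z\ge0:P(Z_T>z)\le u\}$ be the decreasing rearrangement of the terminal payout.

**THEOREM 3.** *For all non-negative integrable payouts,*
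$$\Delta_k\le\int_0^\infty\gamma_{n,k}\big(P(Z_T>z)\big)\,dz,\tag{2}$$
*and, whatever the horizon,*
$$\Delta_k\le\int_0^{\lambda_k}Q(1-e^{-w})\,L_k(w)\,e^{-w}\,dw.\tag{3}$$
*For every law on $[0,\infty)$ with finite mean, the right side of (3) is the supremum of $\Delta_k$ over all finite-horizon problems whose terminal payout has that law.*

For $k=1$, inequality (3) can be derived from Blackwell and Dubins (1963). Since $k\lambda_k\to z_0^2/4$, the worst-case error of $k$ terms depends only on an upper tail of $Z_T$ of probability about $1.45/k$.

**COROLLARY 2.** *Let $\alpha,\beta\in(1,\infty)$ with $1/\alpha+1/\beta=1$. The best horizon-free constant in $\Delta_k\le C_{k,\alpha}\|Z_T\|_\alpha$ is*
$$C_{k,\alpha}=\Big(\int_0^{\lambda_k}L_k(w)^\beta e^{-w}dw\Big)^{1/\beta}\le(\kappa/k)^{1/\beta}.$$
*Moreover $k\,C_{k,\alpha}^\beta\to\int_0^{z_0^2/4}J_0(2\sqrt s)^\beta ds$ as $k\to\infty$. In particular $C_{k,2}\sim\kappa/\sqrt k$.*

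So the slowdown for square-integrable payouts is real, and the correct exponent is $1/2$.

### 2.4. A single problem

The extremal problem in Theorem 1 depends on $k$, so one might hope that each fixed bounded problem has $\Delta_k=o(1/k)$. In fact, fixing the problem does not even improve the constant.

**THEOREM 4.** *For every $\eta>0$ there is a finite-horizon problem with payouts in $[0,1]$ such that $\limsup_{k\to\infty}k\Delta_k\ge\kappa-\eta$.*

### 2.5. Outline of rest of paper

Section 3 computes the expansion of the geometric problem. Section 4 shows that this problem is extremal, proving Theorems 1 and 2 and Corollary 1. Section 5 treats unbounded payouts, and Section 6 lists open questions. The technical appendix, Section 7, proves three analytic lemmas and Theorem 4.

## 3. The geometric problem

### 3.1. Simple intuition

The expansion is slow when the paths that end with a large payout first pass through a small one. The geometric problem is of this kind. Its minimum is attained just before the jump in each of the first $k$ rounds, so the recursion is linear.

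That linear recursion is a discrete form of $\partial_s\partial_tG=-G$ with $G=1$ on the axes. One variable counts dates and the other counts rounds. This accounts for the symmetry, and the solution $J_0(2\sqrt{st})$ accounts for $\kappa$. If only the dates become continuous, a round acts as the identity minus Hardy's averaging operator. That operator is classical (see Brown, Halmos and Shields (1965)), and its powers are well known to produce Laguerre functions.

For the upper bound we read the recursion backwards, as $Z^j_t=Z^{j+1}_t+E[\min_sZ_s^j|\mathcal F_t]$. All signs are now positive, so a lower bound on the last residual should force lower bounds on the earlier ones. The difficulty is that in a general problem different rounds attain their minima at different dates. We therefore follow all the residuals and their running minima at once.

### 3.2. Generating functions

Fix $k$. We use power series in a variable $b$, and identify a series with the vector of its coefficients of $b^0,\ldots,b^k$. Inequalities between series or vectors refer to these $k+1$ coordinates. Put $\zeta=1/(1-b)$, and for $m\ge0$ and $x\ge0$ define
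$$F_m(x)\triangleq(1+x\zeta)^{-m},\qquad\Phi_m(x)\triangleq1-F_m(x),\qquad G_m(x)\triangleq\zeta F_m(x).$$
Write $\Phi_{m,j}$ and $G_{m,j}$ for the coefficients of $b^j$. For $m\ge1$, the definitions give
$$\Phi_m-\Phi_{m-1}=xG_m,\qquad G_{m-1}=(1+x\zeta)G_m,\qquad G_{m,j}=1-\sum_{l\le j}\Phi_{m,l}.\tag{4}$$
Also $G_m=q^m(1-b)^{m-1}(1-qb)^{-m}$. Expanding $1-b=(1-qb)-pb$ by the binomial theorem, and then using $\partial_x\Phi_n=nG_{n+1}$, we get
$$G_{m,j}(x)=q^{m+j}P_{m-1,j}(x),\qquad\Phi_{n,j}(x)=d_{n,j}(x).\tag{5}$$
Let $A_m\triangleq\{x\ge0:G_{m,j}(x)>0\text{ for all }j\le k\}$.

**LEMMA 1.** *Let $m\ge1$ and $x\in A_m$.*

1. *$x\in A_l$ for all $l\le m$. If $m\ge2$ then $x<1/k$.*
2. *$\Phi_m=G_mN$ for some $N\ge0$. The sequence $G_{m,0},\ldots,G_{m,k}$ is non-increasing, and strictly decreasing if $x>0$.*

*Moreover $x_{n,k}$ exists, $x_{n,k}\le1/k$, and $[0,x_{n,k})\subseteq A_{n+1}$.*

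*Proof:* Part 1 follows from the second identity in (4) and $P_{1,k}(x)=1-kx$. By (4), $\Phi_m=G_m\cdot x\sum_{l=0}^{m-1}(1+x\zeta)^l$. The third identity in (4) then gives part 2.

Let $y$ be the smallest non-negative number outside $A_{n+1}$, so that $0<y\le1/k$. By continuity $G_{n+1,j}(y)$ is non-negative and non-increasing in $j\le k$. Since some coordinate vanishes, the last one does. By (5), $y=x_{n,k}$. *Q.E.D.*

### 3.3. The expansion of the geometric problem

**LEMMA 2.** *Let $0<x\le x_{n,k}$ and $1\le i\le n$. Let $Z_t=P(\sigma\le i|\mathcal F_t)$ for $t\in[1,n+1]$. For every $j\in[0,k]$, the minimum of $Z^{j+1}$ is attained at date $\min(\sigma,n+1)$, and $\Delta_j=\Phi_{i,j}(x)$.*

*Proof:* Define
$$M^j_t=\begin{cases}\Phi_{i+1-t,j}&\text{if }t\le\min(\sigma,i),\\ \Phi_{i+1-\sigma,j}+G_{i+1-\sigma,j}&\text{if }\sigma\le i\text{ and }t>\sigma,\\0&\text{otherwise.}\end{cases}$$
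By (4), $\Phi_m=p(\Phi_m+G_m)+q\Phi_{m-1}$, so $M^j$ is a martingale. By Lemma 1 and continuity, $G_m\ge0$ for $m\le n$, and hence $0=\Phi_0\le\cdots\le\Phi_n$. Thus $M^j$ attains its minimum at the stated date.

We show by induction that $Z^{j+1}=M^j$. Both are martingales, so it suffices to compare terminal values. For $j=0$, use $\Phi_{m,0}+G_{m,0}=1$. For the inductive step, suppose $\sigma\le i$ and put $m=i+1-\sigma$. The terminal value of $M^j$ minus its minimum is $G_{m,j}=\Phi_{m,j+1}+G_{m,j+1}$, as required. If $\sigma>i$, both terminal values are zero. Finally $\Delta_j=E[Z_T^{j+1}]=\Phi_{i,j}$. *Q.E.D.*

### 3.4. Three analytic lemmas

The following lemmas are proved in the technical appendix.

**LEMMA 3.** *Let $m\ge1$, $x\in A_m$ and $N\ge0$. Then $(G_mN)_j/G_{m,j}$ is non-negative and non-decreasing in $j\in[0,k]$.*

**LEMMA 4.** *Let $m\ge2$, $x\in A_m$ and $\bar x=\frac m{m-1}x$.*

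1. *For each $y\in[0,\bar x]$ there is $N\ge0$ with*
$$\Phi_m(x)-\Phi_{m-1}(y)=G_m(x)N,\qquad G_{m-1}(y)=G_m(x)(1+\zeta N).$$
*In particular $\Phi_{m-1}(y)\le\Phi_m(x)$ and $y\in A_{m-1}$.*
2. *There is $N'\ge0$ with $\Phi_m(x)-\Phi_{m-1}(\bar x)=G_{m-1}(\bar x)N'$.*

**LEMMA 5.** *As $n\to\infty$, we have $nx_{n,k}\to\lambda_k$ and, for every $u\in[0,1]$,*
$$\gamma_{n,k}(u)\to\gamma_k(u)\triangleq\int_0^{\lambda_k}\mathbf 1\{1-e^{-w}<u\}\,L_k(w)e^{-w}dw.$$
*Also $\gamma_k(1)=e^{-\lambda_k}L_{k-1}(\lambda_k)$. For $\beta\ge1$,*
$$\lim_{k\to\infty}k\int_0^{\lambda_k}L_k(w)^\beta e^{-w}dw=\int_0^{z_0^2/4}J_0(2\sqrt s)^\beta ds,$$
*and this limit equals $\kappa^\beta$ for $\beta=1,2$.*

## 4. Extremality, and Proofs of Theorems 1–2 and Corollary 1

### 4.1. Reduction to martingales

Call non-negative, integrable, $\mathcal F_T$-measurable random variables $\xi_0,\ldots,\xi_k$ a *cascade* if w.p.1
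$$\xi_j-\xi_{j+1}\ \ge\ \min_{t\in[1,T]}E[\xi_j|\mathcal F_t]\qquad\text{for all }j<k.$$

**LEMMA 6.** *Every stopping problem has a cascade with $\xi_0\le Z_T$ and $E[\xi_j]=\Delta_j$ for all $j\le k$.*

*Proof:* Let $\xi_j=\sum_{l>j}\min_tZ^l_t$. By (1), $E[\xi_j]=\Delta_j$. For $i>j$,
$$0\le Z_t^{i+1}=Z_t^{j+1}-E\Big[\sum_{l=j+1}^i\min_sZ_s^l\,\Big|\,\mathcal F_t\Big].$$
Letting $i\to\infty$ gives $E[\xi_j|\mathcal F_t]\le Z_t^{j+1}$. Taking minima over $t$ gives the cascade inequality. Taking $j=0$ and $t=T$ gives $\xi_0\le Z_T$. *Q.E.D.*

### 4.2. A deterministic reformulation

In the spirit of Burkholder's method (see Osękowski (2012)), we describe the possible positions of a martingale given its past minima and the number of steps left. For $c\in[0,1]^{k+1}$ and $d\ge1$, define
$$\mathcal C_0(c)\triangleq\{r\in[0,1]^{k+1}:\ r_j-r_{j+1}\ge\min(c_j,r_j)\text{ for all }j<k\},$$
$$\mathcal C_d(c)\triangleq\{r\in[0,1]^{k+1}:\ r\in\overline{\mathrm{conv}}\ \mathcal C_{d-1}(c\wedge r)\}.$$
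Here $\wedge$ is the coordinatewise minimum and $\overline{\mathrm{conv}}$ is the closed convex hull. Let $\mathbf 1$ be the vector of ones.

**LEMMA 7.** *Let $\xi$ be a cascade with $\xi_0\le1$, and let $R_t=(E[\xi_j|\mathcal F_t])_{j\le k}$. Then $R_1\in\mathcal C_n(\mathbf 1)$ w.p.1.*

*Proof:* Let $c^0=\mathbf 1$ and $c^t=c^{t-1}\wedge R_t$. We show by backward induction that $R_t\in\mathcal C_{T-t}(c^{t-1})$ w.p.1. For $t=T$ this is the cascade inequality. Suppose it holds for $t+1$. For almost every $(R_1,\ldots,R_t)$, the conditional law of $R_{t+1}$ is carried by $\mathcal C_{T-t-1}(c^{t-1}\wedge R_t)$ and has mean $R_t$. This proves the claim for $t$. *Q.E.D.*

### 4.3. The key inclusion

For $x\in A_m$, define the closed convex set
$$\mathcal K_m(x)\triangleq\Big\{r:\ \frac{r_j-\Phi_{m,j}(x)}{G_{m,j}(x)}\ge\frac{r_k-\Phi_{m,k}(x)}{G_{m,k}(x)}\ \text{ for all }j<k\Big\}.$$
It is obtained from the line through $\Phi_m$ with direction $G_m$ by allowing every coordinate except the last to increase. One step of the geometric problem moves along this line.

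**LEMMA 8.** *If $0\le d<m$, $x\in A_m$ and $c\ge\Phi_m(x)$, then $\mathcal C_d(c)\subseteq\mathcal K_m(x)$.*

*Proof:* We use induction on $d$, for all $m,x,c$ at once. Let $r\in\mathcal C_d(c)$, and abbreviate $\phi=\Phi_m(x)$ and $g=G_m(x)$.

*The case $d=0$.* By Lemmas 1 and 3, $\phi_j/g_j\le\phi_k/g_k$. This proves the claim if $r_k=0$.

Suppose $r_k>0$. The coordinates of $r$ are non-increasing, so $r_j-r_{j+1}<r_j$ for $j<k$. Hence $r_j-r_{j+1}\ge c_j\ge\phi_j$. By (4),
$$a_j\triangleq r_j-\phi_j-g_j=r_j-1+\sum_{l<j}\phi_l,$$
so $0\ge a_0\ge\cdots\ge a_k$. Since $g_j\ge g_k>0$, we get $a_j/g_j\ge a_k/g_k$. This says that $r\in\mathcal K_m(x)$.

*The case $d\ge1$.* If $r\ge\phi$, then $c\wedge r\ge\phi$, and the inductive hypothesis and convexity give $r\in\mathcal K_m(x)$. So assume that $r\ge\phi$ fails.

Let $\bar x=\frac m{m-1}x$, and let $y$ be the largest number in $[0,\bar x]$ with $r\ge\Phi_{m-1}(y)$. It exists because $\Phi_{m-1}$ is continuous and $\Phi_{m-1}(0)=0$. Write $\phi'=\Phi_{m-1}(y)$ and $g'=G_{m-1}(y)$. By Lemma 4, $y\in A_{m-1}$ and $\phi'\le\phi\le c$. Thus $c\wedge r\ge\phi'$. As $d-1<m-1$, the inductive hypothesis and convexity give $r\in\mathcal K_{m-1}(y)$, that is,
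$$\frac{r_j-\phi'_j}{g'_j}\ge\frac{r_k-\phi'_k}{g'_k}\qquad\text{for all }j<k.\tag{6}$$

First suppose $r_k=\phi_k'$. Part 1 of Lemma 4 and Lemma 3 give
$$\frac{r_j-\phi_j}{g_j}\ge-\frac{\phi_j-\phi'_j}{g_j}\ge-\frac{\phi_k-\phi'_k}{g_k}=\frac{r_k-\phi_k}{g_k},$$
as required.

Now suppose $r_k>\phi'_k$. By (6), every coordinate of $r$ strictly exceeds that of $\phi'$. The maximality of $y$ then forces $y=\bar x$. By part 2 of Lemma 4 and Lemma 3, $(\phi_j-\phi_j')/g_j'\le(\phi_k-\phi_k')/g_k'$. Subtracting this from (6),
$$r_j-\phi_j\ge\frac{g_j'}{g_k'}(r_k-\phi_k)\qquad\text{for all }j<k.\tag{7}$$
Since $r\ge\phi$ fails, (7) implies $r_k-\phi_k<0$. Finally $g'=g(1+\zeta N)$ with $N\ge0$, so Lemma 3 gives $g_j'/g_k'\le g_j/g_k$. We may therefore replace $g'$ by $g$ in (7), which shows that $r\in\mathcal K_m(x)$. *Q.E.D.*

**LEMMA 9.** *Let $\xi$ be a cascade with $\xi_0\le1$. For $j<k$ and $0\le x<x_{n,k}$,*
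$$E[\xi_k]-d_{n,k}(x)\le\frac{G_{n+1,k}(x)}{G_{n+1,j}(x)}\big(E[\xi_j]-d_{n,j}(x)\big).\tag{8}$$
*Consequently $E[\xi_k]\le\gamma_{n,k}(E[\xi_0])\le d_{n,k}(x_{n,k})$.*

*Proof:* By Lemma 1 and (4), $x\in A_{n+1}$ and $\Phi_{n+1}(x)\le\mathbf 1$. Lemmas 7 and 8 give $R_1\in\mathcal K_{n+1}(x)$ w.p.1, and so $E[R_1]\in\mathcal K_{n+1}(x)$. Since $\Phi_{n+1}-\Phi_n=xG_{n+1}$, we may replace $\Phi_{n+1}$ by $\Phi_n$ in the definition of this set. With (5) this is (8).

Now take $j=0$. As $x\uparrow x_{n,k}$, the ratio in (8) tends to 0, so $E[\xi_k]\le d_{n,k}(x_{n,k})$. If $E[\xi_0]=d_{n,0}(x)$ for some $x<x_{n,k}$, then (8) gives $E[\xi_k]\le d_{n,k}(x)$. Together these give $E[\xi_k]\le\gamma_{n,k}(E[\xi_0])$. Lastly, $\gamma_{n,k}$ is non-decreasing because $P_{n,k}\ge0$ on $[0,x_{n,k}]$. *Q.E.D.*

### 4.4. Proofs of Theorems 1–2 and Corollary 1

*Proof of Theorem 1:* Lemmas 6 and 9 give the upper bound. Lemma 2, with $i=n$ and $x=x_{n,k}$, shows that it is attained. *Q.E.D.*

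*Proof of Theorem 2:* For $x=x_{n,k}$ the conclusion follows from Theorem 1. For $0<x<x_{n,k}$, Lemmas 1, 6 and 9 give
$$\Delta_k-d_{n,k}(x)\le\theta\,\big(\Delta_j-d_{n,j}(x)\big)\qquad\text{for some }\theta\in(0,1).$$
Under the first hypothesis the right side is at most 0. Since $E_k-E_j=\Delta_j-\Delta_k$, under the second it is at most $\theta(\Delta_k-d_{n,k}(x))$. Either way $\Delta_k\le d_{n,k}(x)$. The equalities follow from Lemma 2. *Q.E.D.*

*Proof of Corollary 1:* Since $P_{n,k}=P_{k,n}$, Theorem 1 shows that $W(n,k)/n$ is symmetric. This is part 1.

Repeating the last date of a problem changes neither OPT nor any $H_k$. Hence $W(n,k)=\gamma_{n,k}(1)$ is non-decreasing in $n$, and Lemma 5 gives part 2.

By part 1, $kW(n,k)=nW(k,n)$ is then non-decreasing in $k$ as well. Its supremum is therefore $\lim_kk\gamma_k(1)=\kappa$. *Q.E.D.*

## 5. Unbounded payouts, and Proofs of Theorem 3 and Corollary 2

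The recursion is not linear. Cascades, however, are defined by an inequality, and this lets us cut them into layers.

**LEMMA 10.** *Let $\xi$ be a cascade, and let $\xi_0=\xi_0'+\xi_0''$ with both summands non-negative and $\mathcal F_T$-measurable. Then there are cascades $\xi'$ and $\xi''$, with these initial terms, such that $\xi=\xi'+\xi''$.*

*Proof:* Suppose $\xi_j=\xi_j'+\xi_j''$ has been constructed. Let $a'=\min_tE[\xi_j'|\mathcal F_t]$, and define $a''$ likewise. Taking $t=T$ shows that $a'\le\xi_j'$ and $a''\le\xi_j''$. Since $a'+a''\le\min_tE[\xi_j|\mathcal F_t]$, we have
$$\xi_{j+1}\le(\xi_j'-a')+(\xi_j''-a'').$$
Set $\xi_{j+1}'=\min(\xi_{j+1},\xi_j'-a')$ and $\xi_{j+1}''=\xi_{j+1}-\xi_{j+1}'$. *Q.E.D.*

*Proof of Theorem 3:* Take the cascade of Lemma 6. For $h>0$ and an integer $M\ge1$, write
$$\xi_0=\sum_{l=0}^{M-1}\min\{(\xi_0-lh)^+,h\}+(\xi_0-Mh)^+,$$
and split the cascade accordingly by Lemma 10. The $l$th initial term lies in $[0,h]$ and has mean at most $hP(Z_T>lh)$. Apply Lemma 9 to each of these cascades divided by $h$, and bound the remaining cascade by its initial term. This gives
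$$\Delta_k\le h\sum_{l=0}^{M-1}\gamma_{n,k}\big(P(Z_T>lh)\big)+E[(Z_T-Mh)^+].$$
Here $\gamma_{n,k}$ is non-decreasing. Also $\gamma_{n,k}(u)\le u$, because $\Delta_k\le\Delta_0$ in the geometric problem. So the first term is at most $h$ plus the integral in (2). Letting $M\to\infty$ and then $h\to0$ proves (2).

By repeating the last date, (2) also holds for every larger $n$. Lemma 5 and dominated convergence give $\Delta_k\le\int_0^\infty\gamma_k(P(Z_T>z))dz$. Since $u<P(Z_T>z)$ if and only if $z<Q(u)$, Fubini's theorem turns this into (3).

It remains to prove sharpness. Fix $n$ and let $x=x_{n,k}$. Let $U$ be uniform on $(0,1)$, and put $\sigma=s$ when $1-q^{s-1}<U\le1-q^s$. Let $a_s=Q(1-q^s)$ for $s\le n$, and $a_{n+1}=0$. Use the filtration of the geometric problem up to date $n+1$, and reveal $U$ at date $n+2$. Define
$$Z_t=\sum_{i=1}^n(a_i-a_{i+1})P(\sigma\le i|\mathcal F_t)\quad(t\le n+1),\qquad Z_{n+2}=Q(U).$$
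The terminal payout has the prescribed law, and $Z_{n+2}\ge Z_{n+1}$. By induction all the minima are $\mathcal F_{n+1}$-measurable and $Z^j_{n+2}\ge Z^j_{n+1}$. So the last date affects neither OPT nor any $H_j$.

The coefficients $a_i-a_{i+1}$ are non-negative. By Lemma 2, the summands attain their minima at a common date in each of the first $k$ rounds. The recursion therefore acts additively on them, and (4) and (5) give
$$\Delta_k=\sum_{i=1}^n(a_i-a_{i+1})\Phi_{i,k}(x)=\sum_{s=1}^nx\,Q(1-q^s)\,q^{s+k}P_{s-1,k}(x).$$
Write the last sum as the integral of a non-negative step function over $w\in(0,nx]$, with $s=\lceil w/x\rceil$. As $n\to\infty$ we have $nx\to\lambda_k$, $q^s\to e^{-w}$ and $P_{s-1,k}(x)\to L_k(w)$. Since $Q$ is continuous almost everywhere, Fatou's lemma shows that $\liminf_n\Delta_k$ is at least the right side of (3). *Q.E.D.*

*Proof of Corollary 2:* Apply Hölder's inequality to (3) under the measure $e^{-w}dw$. All zeros of $L_k$ are real and positive, so $L_k$ decreases from 1 to 0 on $[0,\lambda_k]$. Hence $Q(1-e^{-w})=L_k(w)^{\beta-1}\mathbf 1\{w<\lambda_k\}$ defines a law, for which Hölder's inequality is an equality. Theorem 3 then shows that the constant is best possible. Since $L_k^\beta\le L_k$ on $[0,\lambda_k]$, we have $C_{k,\alpha}^\beta\le\gamma_k(1)\le\kappa/k$. The limits follow from Lemma 5. *Q.E.D.*

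## 6. Conclusion

We have found the exact worst-case error of the Chen–Goldberg expansion, at every depth and horizon for bounded payouts, and at every depth for every terminal law when the horizon is free. Several questions remain.

**Large optimal values.** The bound $\gamma_{n,k}(\mathrm{OPT})$ is attained up to the value of OPT at which the worst case occurs. For larger values and $k\ge2$ we have not determined the best bound, which must vanish at $\mathrm{OPT}=1$.

**A fixed horizon and a general law.** Inequality (2) treats the layers of $Z_T$ separately, and different layers favor different parameters $x$. We do not know the exact worst case when both the horizon and a general terminal law are prescribed.

**The symmetry.** We obtained $kW(n,k)=nW(k,n)$ by computing both sides. It would be interesting to find a transformation of general stopping problems that exchanges dates with rounds.

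## 7. Technical Appendix

### 7.1. Proof of Lemma 3

We have $(G_mN)_j/G_{m,j}=\sum_{l\le j}N_l\,G_{m,j-l}/G_{m,j}$. It therefore suffices to show that $G_{m,j}/G_{m,j-1}$ is non-increasing in $j\in[1,k]$.

Put $i=m-1$ and $h_j=P_{i,j}(x)>0$. By (5), we must show that $\delta_j\triangleq1-h_j/h_{j-1}<1$ is non-decreasing. For $j\ge1$,
$$(j+1)(h_j-h_{j+1})=j(1+x)(h_{j-1}-h_j)+ixh_j.$$
Indeed, for $l\ge1$ the coefficient of $(-x)^l$ on the right is
$$-\binom j{l-1}\Big[(j-l+1)\binom il+(i-l+1)\binom i{l-1}\Big]=-(j+1)\binom j{l-1}\binom il,$$
which is also its coefficient on the left.

Let $a=ix$ and $f(\delta)=(1+x)\delta/(1-\delta)$. Dividing the identity by $h_j$ gives
$$\delta_1=a,\qquad\delta_{j+1}-a=\frac j{j+1}\big(f(\delta_j)-a\big).$$
On $[0,1)$ the function $f$ is increasing and satisfies $f(\delta)\ge\delta$. Hence $\delta_2\ge\delta_1$. If $\delta_j\ge\delta_{j-1}\ge a$, then
$$\delta_{j+1}-a\ge\frac{j-1}j\big(f(\delta_{j-1})-a\big)=\delta_j-a.$$
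This completes the induction. *Q.E.D.*

### 7.2. Proof of Lemma 4

The case $x=0$ is trivial, so let $x>0$ and $i=m-1$. Put
$$v=\frac{x\zeta}{1+x\zeta}=\frac p{1-qb}.$$
The ratio of the coefficients of $b^j$ and $b^{j-1}$ in $v^l$ is $q(j+l-1)/j$. This is at least 1 when $jx\le l-1$. Since $kx<1$ by Lemma 1,
$$(1-b)v^l\ge0\qquad\text{for all }l\ge2.\tag{9}$$

Write $y=(1+\theta)x$, with $-1\le\theta\le1/i$. Then $1+y\zeta=(1+x\zeta)(1+\theta v)$ and $1+x\zeta=(1-v)^{-1}$. Therefore
$$\frac{F_i(y)}{F_m(x)}=\frac{(1+\theta v)^{-i}}{1-v}=\sum_{l\ge0}s_lv^l,\qquad s_l=\sum_{t=0}^l\binom{i+t-1}t(-\theta)^t.\tag{10}$$
The series converges uniformly near $b=0$, so coefficients may be taken term by term.

We have $s_0=1$ and $s_1=1-i\theta\ge0$. Moreover $s_l\ge s_1$ for all $l\ge1$. For $\theta\le0$ this is clear. For $\theta>0$ the terms alternate in sign, and consecutive absolute values have ratio $\theta(i+t)/(t+1)\le1$.

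Using $\sum_{l\ge1}v^l=x\zeta$, we obtain
$$F_i(y)-F_m(x)=G_m(x)N,\qquad N=s_1x+\sum_{l\ge2}(s_l-s_1)(1-b)v^l.$$
By (9), $N\ge0$. This is the first identity of part 1, and multiplying it by $\zeta$ gives the second.

For part 2 take $\theta=1/i$. The numbers $a_l=\binom il i^{-l}$ satisfy $1=a_0=a_1\ge a_2\ge\cdots$. By (10),
$$F_i(\bar x)-F_m(x)=F_i(\bar x)\big[1-(1-v)(1+v/i)^i\big]=G_i(\bar x)\sum_{l\ge2}(a_{l-1}-a_l)(1-b)v^l.$$
The last sum is non-negative by (9). *Q.E.D.*

### 7.3. Proof of Lemma 5

Termwise comparison shows that, locally uniformly,
$$P_{n,k}(w/n)\to L_k(w)\quad(n\to\infty),\qquad L_k(s/k)\to\sum_{l\ge0}\frac{(-s)^l}{(l!)^2}=J_0(2\sqrt s)\quad(k\to\infty).$$
Each limit is positive up to its first positive zero and changes sign there, since these zeros are simple (Szegő (1975)). Hence $nx_{n,k}\to\lambda_k$ and $k\lambda_k\to z_0^2/4$. The limits of the integrals follow from the substitutions $s=w/n$ in $d_{n,k}$ and $w=s/k$ in the Laguerre integral.

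The identity $L_k'=L_{k-1}'-L_{k-1}$ shows that $e^{-w}(L_{k-1}-L_k)$ is a primitive of $e^{-w}L_k$. This gives $\gamma_k(1)$. Finally, substitute $s=t^2/4$ and use
$$\int_0^{z_0}tJ_0(t)\,dt=z_0J_1(z_0),\qquad\int_0^{z_0}tJ_0(t)^2dt=\tfrac12z_0^2J_1(z_0)^2.$$
These give the values $\kappa$ and $\kappa^2$. *Q.E.D.*

### 7.4. Proof of Theorem 4

We superimpose geometric problems at widely separated scales. Each jump is made in two steps, and the intermediate state keeps a scale from being used up too early.

*Construction.* By Corollary 1, fix $n$ with $\lim_kkW(n,k)\ge\kappa-\eta/2$. Fix $\rho\in(0,\frac1{2n}]$ and let $\pi_l=\rho2^{-l}$ for $l\ge1$. For integers $k_1<k_2<\cdots$, let $p_l\le1/k_l$ be the jump probability of the geometric problem with parameter $x_{n,k_l}$. Put
$$\epsilon_l=\frac{p_l}{\pi_l},\qquad a_{l,j}=n\sum_{i<l}p_i(1-p_i/2)^j,\qquad B_l=n\sum_{i>l}p_i.$$
The sequence $a_{l,j}$ is summable in $j$ and depends only on $k_1,\ldots,k_{l-1}$. We may thus let $k_l$ grow so fast that
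$$\epsilon_l\le1,\qquad\sum_{j\ge0}\min(\epsilon_l,a_{l,j})\le1/l,\qquad k_lB_l\le1/l.$$

An observed process starts in a main state. If it is there at date $s\le n$, it moves to a side state $(s,l)$ with probability $\pi_l$, and otherwise stays. One step after reaching $(s,l)$ it succeeds with probability $\epsilon_l$, and otherwise fails. It also fails if it is in the main state at date $n+1$. Let $T=n+2$ and $Z_t=P(\text{success}\,|\,\mathcal F_t)$.

*The recursion.* Every $Z^{j+1}$ is a martingale which vanishes on failure. Let $u^j_{s,l}$ be its value after success from $(s,l)$. Its value at $(s,l)$ is $\epsilon_lu^j_{s,l}$, and its value in the main state at date $s\le n$ is
$$y_s^j=\sum_{t=s}^n(1-\rho)^{t-s}\sum_lp_lu^j_{t,l}.$$
Thus $\Delta_j=y_1^j$ and
$$u^{j+1}_{s,l}=u^j_{s,l}-\min\Big\{\epsilon_lu^j_{s,l},\ \min_{t\le s}y_t^j\Big\}.\tag{11}$$
Since $(1-\rho)^n\ge1/2$, it follows that $u^j_{s,l}\le(1-p_l/2)^j$.

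*Comparison with one scale.* Fix $l$ and write $k=k_l$ and $p=p_l$. Let $\tilde u_s^j$ and $\tilde y_s^j$ be the corresponding values in the geometric problem with jump probability $p$. By Lemma 2,
$$\tilde y_s^j=p\sum_{t=s}^n(1-p)^{t-s}\tilde u_t^j\le np,\qquad\tilde u_s^{j+1}=\tilde u_s^j-\min_{t\le s}\tilde y_t^j\quad(j<k).$$
Let $e_j=\max_s|u^j_{s,l}-\tilde u_s^j|$ and $D_j=npe_j+n^2p\rho$. Since $p\le\rho$,
$$-D_j\le y_s^j-\tilde y_s^j\le D_j+a_{l,j}+B_l.\tag{12}$$
So the amount subtracted in (11) exceeds its counterpart by at most $D_j+B_l+\min(\epsilon_l,a_{l,j})$. It falls short by at most $D_j$, unless $\epsilon_lu^j_{s,l}<np$. In that case $u^{j+1}_{s,l}-\tilde u_s^{j+1}\le u^j_{s,l}<n\pi_l$. Therefore
$$e_{j+1}\le\max\big\{n\pi_l,\ (1+np)e_j+n^2p\rho+B_l+\min(\epsilon_l,a_{l,j})\big\}.$$
Since $e_0=0$ and $kp\le1$, this gives $e_k\le\exp(n)(n\pi_l+n^2\rho+2/l)$.

By (12) and Theorem 1, $k\Delta_k\ge kW(n,k)-ne_k-n^2\rho$. Letting $l\to\infty$,
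$$\limsup_{k\to\infty}k\Delta_k\ge\kappa-\eta/2-\big(n^3\exp(n)+n^2\big)\rho.$$
Choosing $\rho$ small enough completes the proof. *Q.E.D.*
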